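# Uniform Observers for Inertial Velocity-Aided Attitude: A Vibration Obstruction and a Seven-State Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivariant observer of van Goor, Hamel and Mahony for inertial Velocity-Aided Attitude (VAA) carries three auxiliary states. Near zero error it obeys a bound that is uniform over trajectories: the squared attitude error and the energy of the velocity error never exceed a fixed multiple of the squared initial error. This paper determines how many auxiliary states that bound requires, among smooth Galilean-invariant observers whose auxiliary state is a stable filter. Let the specific force range over a compact convex set with hover in its interior. If free fall is also interior, exactly three are required, so the equivariant observer has minimal order. If free fall lies outside the set, exactly one is required, and a local seven-state design is given. The obstruction is nonlinear. With fewer states, whenever the linearised error obeys the bound, arbitrarily small vibrations drive some arbitrarily small attitude errors to a fixed size.

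## 1 Introduction

A vehicle that carries an inertial measurement unit and a GNSS velocity receiver can recover its attitude by comparing the accelerations that the two sensors imply. Its heading, however, is revealed only while it manoeuvres, and the designer does not choose the manoeuvres. It is therefore important that a good estimate stays good along every trajectory, however poorly excited.

Early solutions to this inertial VAA problem correct the attitude with the cross product of the measured specific force and the velocity error (Martin and Salaün, 2008; Hua, 2010). Semi-global guarantees were obtained with a magnetometer and high gains by Hua (2010), Roberts and Tayebi (2011), and Berkane and Tayebi (2017), while Grip et al. (2012) relaxed the attitude to a $3\times3$ matrix. Barrau and Bonnabel (2017) proved local stability of the invariant extended Kalman filter, which propagates a covariance matrix, under uniform observability conditions.

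Van Goor, Hamel and Mahony (2023a) added just three auxiliary states to the six of the system. They obtained almost-global convergence under persistent excitation, with one Lyapunov function for all trajectories. Their design has since been extended to position-aided navigation (van Goor et al., 2023b; see Berkane, 2026, for a survey). The closest lower bound known to us is implicit in van Goor and Mahony (2025, proof of Theorem 4.4): a synchronous model has at least the dimension of the system's accessibility algebra. It does not constrain observers that are not synchronous.

In this paper, we ask how many auxiliary states are needed for the trajectory-uniform bound that such a Lyapunov function provides. We allow arbitrary smooth corrections that use the velocity only through its estimation error, and we assume that the auxiliary state is a stable filter. For a compact convex set of specific forces around hover, the answer is three if free fall is interior to the set and one if free fall is excluded (Corollary 5.2).

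These bounds concern transients. They do not assert that asymptotic convergence needs auxiliary states. Nor can they be found by linearisation, since the classical six-state observer already has a common Lyapunov function for its linearised error. We show that, with too few states, good linearised behaviour forces a second-order term that rectifies vibration into error growth (Theorem 4.3). The proof uses the classical generation of Lie brackets by oscillating inputs (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991). Our seven-state observer removes this term by passing the velocity error through a half turn about a moving axis. Its guarantees are local and require a small gain.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for a right-handed orthonormal basis, and $x^\times y=x\times y$. For $x,y\in\mathbb R^3$, $M\in\mathbb R^{3\times3}$ and symmetric $S$,

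$$
\begin{aligned}
Mx\times y+x\times My&=(\operatorname{tr}(M)I-M^\top)(x\times y), &\operatorname{adj}(x^\times)&=xx^\top,\\
Sx^\times+x^\times S&=(\operatorname{tr}(S)x-Sx)^\times, &\det(M+xy^\top)&=\det M+y^\top\operatorname{adj}(M)x.
\end{aligned}\tag{1}
$$

The Cayley vector $\rho$ of a rotation $E$ through an angle $\psi<\pi$ is its axis scaled by $\tan(\psi/2)$. It satisfies

$$
(I-\rho^\times)(E-I)=(E-I)(I-\rho^\times)=2\rho^\times. \tag{2}
$$

If $\dot E=-E\omega^\times$, then

$$
\tfrac{d}{dt}\log(1+|\rho|^2)=-\rho^\top\omega. \tag{3}
$$

Vector fields act on functions as derivations, and $[X,Y]=XY-YX$.

## 3 Problem Description

The attitude $R\in\mathbf{SO}(3)$ and inertial velocity $v\in\mathbb R^3$ obey

$$
\dot R=R\Omega^\times,\qquad \dot v=Ra+g,
$$

where $\Omega,a,v$ are measured and $g\neq0$ is gravity. An *envelope* is a compact convex set $\mathcal A\subset\mathbb R^3$ with $-g$ in its interior. A trajectory is *admissible* if $\Omega,a$ are continuous and $Ra\in\mathcal A$. Hover is $Ra=-g$, and free fall is $Ra=0$.

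Let $E=R\hat R^\top$ and $\eta=v-\hat v$. An *observer with $m$ auxiliary states* is a system

$$
\dot{\hat R}=\hat R\Omega^\times+\omega^\times\hat R,\qquad
\dot{\hat v}=\hat Ra+g+u,\qquad \dot w=f,\qquad w\in\mathbb R^m, \tag{4}
$$

where $\omega,u,f$ are arbitrary smooth functions of $(\hat R,\eta,w,\Omega,a)$. It is Galilean invariant in the sense that $v$ and $\hat v$ enter these functions only through $\eta$. No rotational symmetry is assumed. The errors satisfy

$$
\dot E=-E\omega^\times,\qquad \dot\eta=(E-I)\hat Ra-u.
$$

The observer comes with an open set $\mathcal W\subset\mathbb R^m$ of allowed initial auxiliary states. We consider three properties.

**(F) Stable filter.** For each $\bar a\in\mathcal A$, the equation $\dot w=f(I,0,w,0,\bar a)$ has an equilibrium in $\mathcal W$ with Hurwitz Jacobian. This is no restriction when $m=0$.

**(U) Uniform bound.** There are $C,\delta>0$ such that, along every admissible trajectory, each solution with $w(0)\in\mathcal W$ and $|E(0)-I|+|\eta(0)|<\delta$ satisfies

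$$
|E(t)-I|^2+\int_0^t|\eta|^2\,ds\le C\big(|E(0)-I|^2+|\eta(0)|^2\big)\qquad\text{for all }t\ge0.
$$

**(L) Linearised uniform bound.** One has $\omega=u=0$ whenever $\eta=0$, $w\in\mathcal W$ and $\hat Ra\in\mathcal A$. Moreover, there is $C>0$ such that, along every admissible zero-error solution and while $w\in\mathcal W$, the linearised error dynamics

$$
\dot\theta=(\partial_\eta\omega)\eta,\qquad \dot\eta=Ra\times\theta-(\partial_\eta u)\eta \tag{5}
$$

satisfy $|\theta(t)|^2+\int_0^t|\eta|^2ds\le C(|\theta(0)|^2+|\eta(0)|^2)$. Here $\hat R=\exp(\theta^\times)R$.

Property (U) implies (L): zero errors stay zero, and the estimate follows by differentiating with respect to the initial error.

Property (U) is not weakened by requiring it only when $v$ is bounded and $Ra$ is uniformly continuous and persistently exciting, the setting of van Goor et al. (2023a). Any finite piece of an admissible trajectory can be continued to such a trajectory by letting $Ra$ circle around $-g$.

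The problem is to find the least $m$ for which (F) and (U) can both hold.

## 4 Lower Bounds

### 4.1 Rest States and Pulses

Assume (F) and (L). Fix $\bar a\in\operatorname{int}\mathcal A$ and define

$$
\mathbf G=\{Q\in\mathbf{SO}(3)\mid Q\bar a=\bar a\},\qquad \mathfrak g=\{\theta\in\mathbb R^3\mid\theta\times\bar a=0\}.
$$

A tangent vector $\theta^\times Q$ of $\mathbf G$ is identified with $\theta\in\mathfrak g$. Take $\Omega=0$, a constant true attitude $R\in\mathbf G$, and $a=\bar a+p$ with $p$ small. Then $\xi=(\hat R,\eta,w)$ satisfies

$$
\dot\xi=Y(\xi,p)+P_{Rp}, \tag{6}
$$

where $P_x$ is the constant vector field $\dot\eta=x$ and $Y$ does not depend on $R$. For $b\in\mathbb R^3$, define the vector fields

$$
Y_b=\partial_pY(\cdot,0)b,\qquad X_b=Y_b+P_{Rb}.
$$

By Lemma A.1, the unforced system ($p=0$) has rest states $\xi^\circ(Q)=(Q,0,w^\circ(Q))$ for $Q\in\mathbf G$ near $I$. Every nearby state $\xi$ relaxes to a rest state, denoted $\xi^\circ(\Phi(\xi))$. We work in an open neighbourhood $\mathcal N$ of $I$ in $\mathbf G$, small enough that these objects are defined over its closure.

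Let $\mathcal F_Q$ be the set of nearby states of the form $(Q,0,w)$. By (L), the field (6) with $R=Q$ is tangent to $\mathcal F_Q$ for every small $p$. Hence $\Phi=Q$ on $\mathcal F_Q$, and the fields $D_b=Y_b+P_{Qb}$, with $Q$ held fixed, are tangent to $\mathcal F_Q$. Thus

$$
X_b=D_b+P_{(R-Q)b},\qquad D_b\Phi=D_bD_{b'}\Phi=0\ \text{ on }\mathcal F_Q. \tag{7}
$$

A *pulse* is an input $p(t)=(\epsilon/\tau)\gamma'(t/\tau)$ on $[0,\tau]$, where $\gamma:[0,1]\to\mathbb R^3$ is smooth, is constant near both ends, and has $\gamma(0)=0$. Its *pulse map* is $\Psi(Q)=\Phi(\xi(\tau))$, where $\xi(0)=\xi^\circ(Q)$. Lemma A.2 gives, in any chart,

$$
\Psi(Q)=Q+\epsilon X_{\gamma(1)}\Phi+\epsilon^2Z_\tau+O(\epsilon^3),\qquad
\lim_{\tau\to0}Z_\tau=Z:=\int_0^1X_{\gamma(s)}X_{\gamma'(s)}\Phi\,ds, \tag{8}
$$

with the derivatives of $\Phi$ evaluated at $\xi^\circ(Q)$. We always let $\epsilon\to0$ before $\tau\to0$, so the pulses have arbitrarily small amplitude.

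Suppose that finitely many pulses are applied, each followed by a pause, and that the successive images of $Q$ stay in $\mathcal N$. By Lemma A.1, as the pauses lengthen, the final state tends to $\xi^\circ(\Psi_l\circ\dots\circ\Psi_1(Q))$, together with its derivative in $Q$.

A *loop* is a pulse with $\gamma=\gamma_1b+\gamma_2b'$, $\gamma(1)=0$ and $\int\gamma_1d\gamma_2=1$. Its *loop field* is $Z=[X_b,X_{b'}]\Phi$. Exchanging $b$ and $b'$ reverses the sign of $Z$. To compute it, define bilinear maps $\ell_Q,\beta_Q$ and a linear map $\chi_Q$, all with values in $\mathfrak g$, by

$$
\begin{aligned}
\ell_Q(x,Qb)&=([P_x,Y_b]\Phi)(\xi^\circ(Q)),\\
\beta_Q(x,y)&=(x^\top y)\textstyle\sum_i\ell_Q(\mathbf e_i,\mathbf e_i)-\ell_Q(x,y),\\
\chi_Q(x\times y)&=\beta_Q(x,y)-\beta_Q(y,x).
\end{aligned}
$$

These maps are continuous in $Q$ and independent of $R$.

**Lemma 4.1.** *Let $\rho$ be the Cayley vector of $E=RQ^\top$. Write $Qb=(I-\rho^\times)s$, $Qb'=(I-\rho^\times)s'$ and $n=s\times s'$. Then the loop field at $Q$ is*

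$$
Z=2\beta_Q(n,\rho)+2(n^\top\rho)\chi_Q(\rho). \tag{9}
$$

*Proof.* The fields $P_x$ commute. By (7), therefore,

$$
Z=\ell_Q\big((E-I)Qb,Qb'\big)-\ell_Q\big((E-I)Qb',Qb\big). \tag{10}
$$

Using (2),

$$
\tfrac12Z=\big[\ell_Q(\rho\times s,s')-\ell_Q(\rho\times s',s)\big]
-\big[\ell_Q(\rho\times s,\rho\times s')-\ell_Q(\rho\times s',\rho\times s)\big].
$$

The first identity of (1), applied to each component of $\ell_Q$, shows that the first bracket is $\beta_Q(n,\rho)$. The second is $-\chi_Q((\rho\times s)\times(\rho\times s'))=-(n^\top\rho)\chi_Q(\rho)$. ∎

The quadratic term of (9) is thus determined by $\beta_Q$, which the linearised bound constrains.

**Lemma 4.2.** *Under (F) and (L), the following hold.*

1. *For each $R\in\mathcal N$, there is an inner product on $\mathfrak g$ for which all the maps $\theta\mapsto\beta_R(n,\theta)$, $n\in\mathbb R^3$, are skew.*
2. *Let $d\neq0$ be such that $Y_d+P_d$ vanishes at $\xi^\circ(I)$. Then $K_d\theta:=-\beta_I(d\times\theta,d)$ induces a Hurwitz map on $\mathfrak g/(\mathfrak g\cap\mathbb Rd)$.*

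*Proof.* Fix $R\in\mathcal N$ and use the chart $Q=\exp(\theta^\times)R$. Each pulse map fixes $\theta=0$. Let $M$ be its derivative there. Let $q(\theta)$ be the integral of $|\eta|^2$ over the unit of time following the pulse, for the solution of (5) that starts at $(\theta,0)$ with $w=w^\circ(R)$. Applying (L) to a train of pulses and letting the pauses grow gives

$$
|\theta_l|^2+\sum_{j=1}^lq_j(\theta_{j-1})\le C|\theta_0|^2,\qquad \theta_j=M_j\theta_{j-1}. \tag{11}
$$

In particular, the closure $\mathcal S$ of the set of products $M_l\cdots M_1$ is a compact semigroup.

<u>Proof of item 1):</u> Since $\rho=-\theta/2+O(|\theta|^3)$, the loop field (9) has linearisation $L_n\theta=-\beta_R(n,\theta)$, where $n=R(b\times b')$ is arbitrary. Repeat the loop $\lfloor t/\epsilon^2\rfloor$ times and take limits in (8). This shows that $\exp(tL_n)\in\mathcal S$ for all $n$ and $t\ge0$. Since $L_{-n}=-L_n$, these matrices generate a bounded group. Averaging any inner product over its closure gives an invariant one.

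<u>Proof of item 2):</u> Take $R=I$ and $\gamma=\gamma_1d$ with $\gamma_1(1)=1$, so that $Z=\frac12X_dX_d\Phi$. Let $x=(I-Q)d=d\times\theta+O(|\theta|^2)$. By (7),

$$
X_d\Phi=P_x\Phi,\qquad X_dX_d\Phi=[P_x,Y_d]\Phi+2D_dP_x\Phi+P_xP_x\Phi
$$

at $\xi^\circ(Q)$. By the hypothesis on $d$, the vector $D_d(\xi^\circ(Q))$ is $O(|\theta|)$, so the last two terms are $O(|\theta|^2)$. The linearisation of $X_dX_d\Phi$ is therefore $\ell_I(d\times\theta,d)=K_d\theta$. That of $X_d\Phi$ is $J\theta:=(P_{d\times\theta}\Phi)(\xi^\circ(I))$.

The pulses of sizes $\pm\epsilon$ thus have derivatives

$$
M_\pm=I\pm\epsilon J+\tfrac12\epsilon^2K_{d,\tau}+O(\epsilon^3),\qquad
M_-M_+=I+\epsilon^2(K_{d,\tau}-J^2)+O(\epsilon^3),
$$

where $K_{d,\tau}\to K_d$ as $\tau\to0$.

Next we bound $q$ from below. By Lemma A.2, the first variation in $\epsilon$ of $\xi(\tau+t)$ tends to $\exp(tA_Q)X_d$, where $A_Q$ is the Jacobian of the unforced system at $\xi^\circ(Q)$. The convergence is $C^1$ in $Q$ and uniform in $t\in[0,1]$. Let $\Gamma(t)$ be the derivative at $\theta=0$ of the $\eta$-component of this limit. Since $\eta\equiv0$ when $\epsilon=0$,

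$$
\lim_{\tau\to0}\lim_{\epsilon\to0}\epsilon^{-2}q(\theta)=\int_0^1|\Gamma(t)\theta|^2dt.
$$

As $\Gamma(0)\theta=d\times\theta$, this quadratic form can vanish only on $\mathbb Rd$. It is therefore at least $c_0|d\times\theta|^2$ for some $c_0>0$.

Now repeat the pair of pulses $\lfloor t/\epsilon^2\rfloor$ times in (11) and take limits. For every $t\geq 0$,

$$
c_0\int_0^t\big|d\times\exp\big(s(K_d-J^2)\big)\theta\big|^2ds\le C|\theta|^2.
$$

Both $K_d$ and $J$ vanish on $\mathfrak g\cap\mathbb Rd$, and $|d\times\theta|$ is a norm on the quotient. Hence $K_d-J^2$ is Hurwitz on the quotient.

Finally, repeating either single pulse $\lfloor t/\epsilon\rfloor$ times gives $\exp(\pm tJ)\in\mathcal S$. So $J$ is skew for some inner product on the quotient, whose dimension is at most two. It follows that $J^2=-\lambda I$ there, with $\lambda\ge0$. Then $K_d=(K_d-J^2)-\lambda I$ is Hurwitz on the quotient. ∎

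### 4.2 Error Growth under Vibration

**Theorem 4.3.** *Let an observer (4) satisfy (F) and (L), and suppose that either*

1. *$m=0$ and $\bar a=-g$, or*
2. *$m\le2$, $0\in\operatorname{int}\mathcal A$ and $\bar a=0$.*

*Then there is $\delta_0>0$ with the following property. For every $\delta>0$, there are an admissible trajectory with $R\equiv I$ and smooth $a$, and an initial state with $\eta(0)=0$ and $w(0)\in\mathcal W$, such that*

$$
\sup_t|a(t)-\bar a|\le\delta,\qquad |E(0)-I|\le\delta,\qquad \sup_t|E(t)-I|\ge\delta_0.
$$

*In particular, (U) fails.*

*Proof.* Take $R=I$. Given $\rho_0\in\mathfrak g\setminus\{0\}$, let $Q_\sigma$ be the rotation whose transpose has Cayley vector $\sigma\rho_0$. We show below that, for some $\rho_0$ and $\sigma_0>0$,

$$
\text{the loop fields span }T_{Q_\sigma}\mathbf G\ \text{ for all }0<\sigma\le\sigma_0. \tag{12}
$$

We first explain why (12) suffices. Call two points equivalent if they are joined, within $\mathcal N$, by finitely many arcs of flows of loop fields. This is an equivalence relation, because the loop fields are closed under negation. By the inverse function theorem, a point at which they span is interior to its class. The arc $\{Q_\sigma\mid0<\sigma\le\sigma_0\}$ is connected, so it lies in one class.

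Choose $\sigma$ with $|Q_\sigma-I|\le\delta$, and join $Q_\sigma$ to $Q_{\sigma_0}$ by flows of loop fields. By (8), iterating a loop is an Euler scheme for $Z_\tau$ with step $\epsilon^2$. Take $\tau$ small, then $\epsilon$ small, and then the pauses long. The resulting train of loops has amplitude at most $\delta$ and carries $\xi^\circ(Q_\sigma)$ as close to $\xi^\circ(Q_{\sigma_0})$ as desired. The theorem follows with $\delta_0=|Q_{\sigma_0}-I|/2$.

It remains to prove (12). Note that $b\mapsto(Y_b+P_b)(\xi^\circ(I))$ is a linear map from $\mathbb R^3$ to the tangent space of $\mathcal F_I$, which has dimension $m$. Hence Lemma 4.2(2) applies to every $d\neq0$ if $m=0$, and to at least one $d$ if $m\le2$.

<u>Proof of item 1):</u> Choose $\mathbf e_3$ parallel to $g$, so that $\mathfrak g=\mathbb R\mathbf e_3$. A skew map of a line is zero, so Lemma 4.2(1) gives $\beta_Q(n,\mathbf e_3)=0$ for all $Q\in\mathcal N$ and all $n$. With $\rho_0=\mathbf e_3$, formula (9) becomes

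$$
Z=2\sigma^2n_3\,\chi_{Q_\sigma}(\mathbf e_3).
$$

By the definitions,

$$
\chi_I(\mathbf e_3)=\beta_I(\mathbf e_1,\mathbf e_2)-\beta_I(\mathbf e_2,\mathbf e_1)=-(K_{\mathbf e_1}+K_{\mathbf e_2})\mathbf e_3.
$$

Both $K_{\mathbf e_1}$ and $K_{\mathbf e_2}$ are negative scalars by Lemma 4.2(2). Thus $\chi_I(\mathbf e_3)\neq0$, and (12) follows by continuity.

<u>Proof of item 2):</u> Here $\mathfrak g=\mathbb R^3$. Let $B_Q(\rho)$ be the matrix of $n\mapsto\beta_Q(n,\rho)$. By (9), the loop fields span the range of $B_Q(\rho)+\chi_Q(\rho)\rho^\top$.

Apply Lemma 4.2(1) with true attitude $Q$. It shows that the range of $B_Q(\rho)$ is orthogonal to $\rho$ for some inner product. Hence $\det B_Q(\rho)=0$ for every $Q\in\mathcal N$ and every $\rho$. By (1),

$$
\det\big(B_Q(\rho)+\chi_Q(\rho)\rho^\top\big)=\rho^\top\operatorname{adj}(B_Q(\rho))\chi_Q(\rho)=:\pi_Q(\rho).
$$

This is a homogeneous quartic in $\rho$ whose coefficients are continuous in $Q$. If $\pi_I(\rho_0)\neq0$, then $\pi_{Q_\sigma}(\sigma\rho_0)=\sigma^4\pi_{Q_\sigma}(\rho_0)\neq0$ for small $\sigma>0$, which is (12). So it suffices to show that $\pi_I\not\equiv0$.

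Let $H$ be the matrix of the inner product at $Q=I$. Skewness means that $H\beta_I(n,\rho)=(Tn)\times\rho$ for some matrix $T$. By (1),

$$
HB_I(\rho)=-\rho^\times T,\qquad H\chi_I(\rho)=(\operatorname{tr}(T)I-T^\top)\rho,\qquad K_d=H^{-1}d^\times Td^\times.
$$

Since $\operatorname{adj}(-\rho^\times T)=\operatorname{adj}(T)\rho\rho^\top$, the quartic factors as

$$
\det(H)\,\pi_I(\rho)=\big(\rho^\top\operatorname{adj}(T)\rho\big)\big(\rho^\top(\operatorname{tr}(T)I-T)\rho\big). \tag{13}
$$

By Lemma 4.2(2), for some $d$ the matrix $K_d$ has rank two and negative trace.

The rank condition gives $\operatorname{rank}T\ge2$. Then $\operatorname{adj}(T)$ has rank one or three and cannot be skew-symmetric. So the first factor of (13) is a nonzero polynomial.

If the second factor vanished identically, then $\operatorname{tr}(T)I-T$ would be skew-symmetric. Taking its trace would give $\operatorname{tr}T=0$, so $T$ itself would be skew-symmetric. Since $d^\times H^{-1}d^\times$ is symmetric, this would give $\operatorname{tr}K_d=0$, a contradiction. Hence $\pi_I\not\equiv0$. ∎

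## 5 Observer Design

Write $\hat a=\hat Ra$. In terms of $w=\hat v-z$, where $z$ is their auxiliary state, the observer of van Goor et al. (2023a) is (4) with $m=3$ and

$$
\omega=c\,w\times\eta,\qquad u=k\eta+\omega\times w,\qquad f=\hat a-kw+\omega\times w,\qquad c,k>0. \tag{14}
$$

If $0\notin\mathcal A$, convexity allows us to choose inertial axes and $a_-,a_+>0$ such that $\alpha_3\ge2a_-$ and $|\alpha|\le a_+$ for all $\alpha\in\mathcal A$. For a scalar $w$, let

$$
\nu=(0,1,-w)^\top,\qquad \bar\nu=\nu/|\nu|,\qquad S=2\bar\nu\bar\nu^\top-I,
$$

so that $S$ is the half turn about $\nu$. The proposed seven-state observer is (4) with

$$
\omega=\kappa\eta_1\nu+\kappa^2\,\hat a\times S\eta,\qquad u=\hat a_3\eta,\qquad f=\hat a_2-\hat a_3w. \tag{15}
$$

**Theorem 5.1.**

1. *For every envelope, observer (14) satisfies (F) and (U), with $\mathcal W$ any open ball containing $k^{-1}\mathcal A$.*
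2. *If $0\notin\mathcal A$ and $\kappa>0$ is sufficiently small, observer (15) satisfies (F) and (U), with $\mathcal W=(-a_+/a_-,a_+/a_-)$.*
3. *In item 2, suppose also that $Ra$ is uniformly continuous and persistently exciting: there are $\mu,T_0>0$ such that, for each unit vector $b$, every interval of length $T_0$ contains a time at which $|b\times Ra|\ge\mu$. Then $E\to I$ and $\eta\to0$ exponentially from the initial states covered by (U).*

*Proof.* Property (F) is immediate for both observers.

<u>Proof of item 1):</u> This is a variant of the Lyapunov argument of van Goor et al. (2023a). Their velocity error $\zeta=\eta-(E-I)w$ satisfies $\dot\zeta=-k\zeta$. By (2), $2\rho^\top\omega=c\eta^\top(I-\rho^\times)(\eta-\zeta)$. Let $\mathcal L=2\log(1+|\rho|^2)+\frac{c}{2k}|\zeta|^2$. While $|\rho|\le1$, equation (3) gives

$$
\dot{\mathcal L}\le-c|\eta|^2+\sqrt2\,c|\eta||\zeta|-c|\zeta|^2\le-\tfrac c2|\eta|^2.
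$$

Integrating proves (U).

<u>Proof of item 2):</u> Introduce a signal $y$, used only in the analysis, by

$$
\dot y=\hat a-\hat a_3y,\qquad y(0)=(0,w(0),1)^\top.
$$

Then $y_2=w$ and $y_3=1$ for all time. The observer does not compute $y_1$. The variable $\zeta=\eta-(E-I)y$ satisfies

$$
\dot\zeta=-\hat a_3\zeta+E\omega^\times y. \tag{16}
$$

Consider an initial interval on which $|\rho|\le\kappa$ and $|\zeta|\le1$. For small $\kappa$ one has $\hat a_3\ge a_-$ there, and hence $|y_1|,|w|\le a_+/a_-$. The signals $\eta,\dot\eta,\dot w,\dot\rho$ are then bounded. All constants implied by $O(\cdot)$ in this item depend only on $a_\pm$. Define

$$
r=|\zeta|+|\rho||\eta|,\qquad h=|\eta|(|\eta_1|+r).
$$

By (2), $2\rho\times y=(I-\rho^\times)(\eta-\zeta)=\eta+O(r)$. Taking the first component, and the inner product with $y$, gives

$$
2\rho^\top\nu=\eta_1+O(r),\qquad y^\top\eta=O(r). \tag{17}
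$$

The plane $\nu^\perp$ has the orthogonal basis $\mathbf e_1$, $y-y_1\mathbf e_1$, and both vectors have length at least one. The projection $\eta_\parallel$ of $\eta$ onto this plane is therefore $O(|\eta_1|+r)$.

Let $N=S(I-\rho^\times)$. Since $S\eta=\eta-2\eta_\parallel$,

$$
\begin{aligned}
\eta^\top N\eta&=|\eta|^2+O(h),\\
\eta^\top\dot N\eta&=4(\bar\nu^\top\eta)(\dot{\bar\nu}^\top\eta_\parallel)-\eta^\top\dot S(\rho\times\eta)+2\eta_\parallel^\top(\dot\rho\times\eta)=O(h).
\end{aligned}
$$

The half turn is chosen because $\operatorname{tr}(S)I-S=-2\bar\nu\bar\nu^\top$ has rank one. By (1) and (17),

$$
N-N^\top=-(S\rho^\times+\rho^\times S)=2(\bar\nu^\top\rho)\bar\nu^\times=O(|\eta_1|+r).
$$

Now use (2) and $(E-I)\hat a=\dot\eta+\hat a_3\eta$. The last three estimates yield

$$
2\rho^\top(\hat a\times S\eta)=\eta^\top N(\dot\eta+\hat a_3\eta)
=\tfrac12\tfrac d{dt}(\eta^\top N\eta)+\hat a_3|\eta|^2+O(h). \tag{18}
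$$

Consider the function

$$
\mathcal L=2\log(1+|\rho|^2)+\tfrac12\kappa^2\eta^\top N\eta+\tfrac12|\zeta|^2.
$$

Since $\eta=O(|\rho|+|\zeta|)$, for small $\kappa$ it lies between two positive multiples of $|\rho|^2+|\zeta|^2$. By (3) and (16)–(18),

$$
\dot{\mathcal L}=-\kappa\eta_1^2-\kappa^2\hat a_3|\eta|^2-\hat a_3|\zeta|^2+O\big(\kappa|\eta_1|r+\kappa^2h+|\zeta||\omega|\big).
$$

Let $\Delta=\kappa\eta_1^2+\kappa^2|\eta|^2+|\zeta|^2$. Then

$$
|\eta_1|\le\sqrt{\Delta/\kappa},\qquad |\eta|\le\sqrt\Delta/\kappa,\qquad r\le2\sqrt\Delta,\qquad |\omega|=O(\sqrt{\kappa\Delta}).
$$

The remainder is therefore $O(\sqrt\kappa\,\Delta)$. For small $\kappa$,

$$
\dot{\mathcal L}\le-\tfrac12\min(1,a_-)\,\Delta. \tag{19}
$$

Solutions with sufficiently small initial error thus never leave the region considered. Integrating (19) proves (U).

<u>Proof of item 3):</u> Constants may now depend on $\kappa$ and the trajectory, but not on time. Choose $T_1>0$ such that $Ra$ varies by at most $\mu/2$ over any interval of length $T_1$. Fix $t$, put $t'=t+T_0+T_1$, and let $\mathcal I^2=\int_t^{t'}\Delta\,ds$. Since $\omega=O(|\eta|)$, both $E$ and $\rho$ vary by $O(\mathcal I)$ on $[t,t']$.

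Choose $t_1\in[t,t+T_0]$ with $|\rho(t)\times(Ra)(t_1)|\ge\mu|\rho(t)|$. Let $\varphi$ be a translate of a fixed smooth nonnegative function of unit integral, supported in $[t_1,t_1+T_1]$. The mean $\alpha=\int\varphi Ra\,ds$ satisfies $|\rho(t)\times\alpha|\ge\mu|\rho(t)|/2$.

Multiply $\dot\eta=(I-E^\top)Ra-\hat a_3\eta$ by $\varphi$ and integrate by parts. This gives $(I-E(t)^\top)\alpha=O(\mathcal I)$, so $\rho(t)=O(\mathcal I)$ by (2). Hence $\int_t^{t'}\mathcal L\,ds=O(\mathcal I^2)$. Since $\mathcal L$ is nonincreasing, (19) yields

$$
\mathcal L(t')\le C'\big(\mathcal L(t)-\mathcal L(t')\big)
$$

with $C'$ independent of $t$. Thus $\mathcal L$ decays exponentially. ∎

**Corollary 5.2.** *Among observers (4) that satisfy (F) and (U) on an envelope $\mathcal A$, the least number of auxiliary states is one if $0\notin\mathcal A$ and three if $0\in\operatorname{int}\mathcal A$.*

*Proof.* Since (U) implies (L), Theorem 4.3 gives the lower bounds. Theorem 5.1 attains them. ∎

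Two examples mark the scope of the lower bound of three.

First, (F) cannot simply be omitted. For $\dot w=1$, $\omega=0$ and $u=(1+w^2)\eta$, one has

$$
\tfrac d{dt}|\eta|^2\le-|\eta|^2+|(E-I)\hat a|^2/(1+w^2).
$$

So (U) holds through an unbounded gain, although the attitude is never corrected.

Second, the proof uses arbitrarily long periods near free fall. Suppose instead that $g=|g|\mathbf e_3$, that $v_3$ stays in a known compact interval, and that gains may depend on $v$. The auxiliary state of (14) obeys $\dot z=g+k(v-z)$. Starting $z_3$ above that interval and choosing $k=|g|/(z_3-v_3)$ keeps $z_3$ constant. The proof of Theorem 5.1(1) still applies with $\inf k$ in $\mathcal L$, so two auxiliary states then suffice.

## 6 Example

Consider the six-state observer

$$
\omega=c\,\hat a\times\eta,\qquad u=k\eta,\qquad c,k>0,
$$

which is the first observer of Hua (2010) without its magnetometer term. Along every trajectory, its linearised error (5) satisfies

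$$
\tfrac d{dt}\big(|\theta|^2+c|\eta|^2\big)=-2ck|\eta|^2,
$$

so (L) holds.

At hover, with $\mathbf e_3$ vertical, the linearisation is the same at every $Q\in\mathbf G$. The construction of Section 4 therefore applies around the whole circle of headings. The linearised dynamics conserve $\theta_3$ and all other components decay, so $\ell_Q(x,y)=c\,\mathbf e_3\mathbf e_3^\top(y\times x)$. For a heading error $\psi$ and a loop with $b=\mathbf e_1$ and $b'=\mathbf e_2$, formula (10) gives

$$
Z=2c(1-\cos\psi)\,\mathbf e_3.
$$

This field has zero linearisation at $\psi=0$ and vanishes nowhere else. For every choice of gains, a horizontal vibration of arbitrarily small amplitude can therefore take any nonzero heading error arbitrarily close to $180^\circ$. The vibration may have to be fast and last a long time.

## 7 Conclusion

Among smooth Galilean-invariant VAA observers with stable auxiliary filters, the trajectory-uniform bound (U) requires exactly nine states when free fall is interior to the envelope, and exactly seven when free fall is excluded. In the first case the observer of van Goor, Hamel and Mahony has minimal order. In the second, two of its states can be removed while keeping (U) and local exponential convergence under persistent excitation. We have not settled the case of free fall on the boundary of the envelope, nor whether seven states can combine (U) with almost-global convergence.

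## Appendix

We use the following case of the Fenichel normal form (Fenichel, 1979; see Eldering et al., 2018, Section 5). Suppose that a smooth vector field has a manifold of equilibria, and that all eigenvalues transverse to it at some point have negative real part. Then, for any finite $j$, there are $C^j$ coordinates $(\Phi,x)$ near that point in which the manifold is $x=0$ and

$$
\dot\Phi=0,\qquad \dot x=A(\Phi,x)x,\qquad A(\Phi,0)\text{ Hurwitz}.
$$

Taking $j=10$ is ample for this paper.

**Lemma A.1.** *Assume (F) and (L). For $Q\in\mathbf G$ near $I$, system (6) with $p=0$ has a smooth family of equilibria $\xi^\circ(Q)=(Q,0,w^\circ(Q))$ with $w^\circ(Q)\in\mathcal W$. Near $\xi^\circ(I)$, its flow converges in $C^1$ to $\xi^\circ\circ\Phi$ as $t\to\infty$, where $\Phi$ is a $C^{10}$ map into $\mathbf G$ that does not depend on $R$.*

*Proof.* Property (F) and the implicit function theorem give $w^\circ(Q)$ with $f(Q,0,w^\circ(Q),0,\bar a)=0$. By (L), $\xi^\circ(Q)$ is an equilibrium.

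The Jacobian at $\xi^\circ(I)$ is block triangular. Its $w$-block is Hurwitz by (F), and its other block is (5). The latter vanishes on $\mathfrak g\times\{0\}$, which is exactly its unobservable subspace for the output $\eta$. That output is square integrable by (L), so the induced map on the quotient is Hurwitz.

The normal form therefore applies, with $\Phi$ chosen so that $\Phi(\xi^\circ(Q))=Q$. In these coordinates $x\to0$ exponentially. Its variation obeys

$$
\dot{\delta x}=\big(A(\Phi,0)+O(|x|)\big)\delta x+O(|x|)\,\delta\Phi,
$$

so it also tends to zero, uniformly near $\xi^\circ(I)$. Finally, the unforced system does not involve $R$. ∎

**Lemma A.2.** *Expansion (8) holds for each fixed $\tau$, and $\partial_\epsilon\xi(\tau)|_{\epsilon=0}\to X_{\gamma(1)}(\xi^\circ(Q))$ as $\tau\to0$. The remainder estimate and both limits hold in $C^1$ with respect to $Q\in\mathcal N$.*

*Proof.* In local coordinates, write $\xi(t)=\xi^\circ(Q)+\epsilon\xi_1(t)+O(\epsilon^2)$. Then

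$$
\dot\xi_1=A_Q\xi_1+\tau^{-1}X_{\gamma'(t/\tau)},\qquad \xi_1(0)=0.
$$

Variation of constants gives $\xi_1(\tau s)=X_{\gamma(s)}+O(\tau)$, in $C^1$ with respect to $Q$ and uniformly in $s\in[0,1]$.

Let $\Lambda(\xi,p)$ be the derivative of $\Phi$ along (6). Then $\Lambda(\xi,0)=0$ and $\partial_p\Lambda(\xi,0)b=X_b\Phi$. The second derivative $\partial_p^2\Lambda$ does not depend on $R$. It vanishes at $(\xi^\circ(Q),0)$, because for $R=Q$ one has $\Lambda(\xi^\circ(Q),p)=0$ for all small $p$. Hence

$$
\Psi(Q)-Q=\int_0^\tau\Lambda\,dt=\epsilon\int_0^1(X_{\gamma'(s)}\Phi)(\xi(\tau s))\,ds+O(\epsilon^3).
$$

Substituting the expansion of $\xi$ gives (8), with $Z_\tau=\int_0^1\mathrm D(X_{\gamma'(s)}\Phi)[\xi_1(\tau s)]\,ds$. The $C^1$ bound on the remainder follows from Taylor's theorem, since $\Psi$ is $C^{10}$ in $(\epsilon,Q)$. ∎
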